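\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\begin{document}
\title{The P\'olya Urn with Irrational Constraints: Sharp Thresholds
for Gibbs Conditioning and Maximum Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The range of validity of the Conditional Limit Theorem and of the
Gibbs Conditioning Principle is determined for P\'olya sampling with
$m$ colors, when $J\le m-2$ active moment constraints are imposed
within a one-sided tolerance $\epsilon_n$. For regularly varying
sequences and almost every system of constraints, Gibbs conditioning
holds for blocks of $t_n\ge2$ draws if and only if $t_n=o(n)$ and
$\sum_n t_n^{(m-1-J)/2}n^{-m}\epsilon_n^{-J}<\infty$. Under almost
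every system of active inequality constraints, the most probable type
approaches the Maximum Entropy distribution at the rate
$n^{-(m-1)/(m-1+J)}$, up to a factor settled by a second series test.
For random constraints with a density, the limit law of the error is
found, together with a range of tolerances in which Maximum
Probability describes long blocks correctly and Maximum Entropy does
not. Independent sampling is included.
\end{abstract}

\section{Introduction}

An urn initially holds $\alpha_i$ balls of color $i$, $i=1,\dots,m$,
where $m\ge3$ is fixed. Each of $n$ successive draws $X_1,\dots,X_n$
changes the number of balls of the drawn color by a fixed integer
$c$. The case $c=0$ is independent ({\it iid}) sampling, and $c=-1$
is sampling without replacement. The draws are exchangeable, and
their type $\nu^n=(n_1,\dots,n_m)/n$ has probability
\begin{equation}\label{pe}
\pi(\nu^n)\propto\prod_{i=1}^m
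\frac{\alpha_i(\alpha_i+c)\cdots(\alpha_i+(n_i-1)c)}{n_i!}.
\end{equation}
We assume that $\alpha_i=nq_i/\beta+O(1)$, where $\beta\in(0,1)$, $q$
is a positive probability vector, and $q_i+\beta c>0$ for all $i$.

Grendar and Niven \cite{GN} showed that the large deviations of
$\nu^n$ are governed by the P\'olya divergence, which up to an
additive constant is
$$
I(p)\triangleq\sum_{i=1}^m\int_0^{p_i}\log\frac{s}{q_i+\beta cs}\,ds .
$$
They drew three conclusions about its minimizer $\hat p$ on a
feasible set, the Maximum Entropy (MaxEnt) distribution. Feasible
types concentrate at $\hat p$ (the Conditional Limit Theorem, CoLT).
A fixed number of draws is asymptotically {\it iid} from $\hat p$
(the Gibbs Conditioning Principle, GCP). The most probable feasible
type $\hat\nu^n$, selected by the Maximum Probability (MaxProb)
method, converges to $\hat p$.

These statements carry no rates. Their main application is to moment
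constraints, illustrated in \cite{GN} with integer coefficients.
Constraints with real coefficients may be met by no type at all, and
have to be relaxed. Our purpose is to find how little they can be
relaxed, how long the blocks in GCP can then be, and how fast MaxProb
converges to MaxEnt.

Put $d\triangleq m-1$ and identify a probability vector with its
first $d$ coordinates. Let $1\le J<d$ and $r\triangleq d-J$. Moment
functions $u_1,\dots,u_J$, normalized by $u_j(m)=0$, form a
$J\times d$ matrix $U=(u_j(i))$, assumed to have rank $J$. If $Up=a$
for some positive $p$, the minimizer $\hat p=\hat p(a)$ of $I$ on
$\{Up=a\}$ is positive, and $\nabla I(\hat p)=U^\top\lambda$. The
Hessian $S$ of $I$ at $\hat p$ is positive definite. By the implicit
function theorem $\hat p$ and $\lambda$ are smooth in $(U,a)$, and
$\partial\lambda/\partial a=(US^{-1}U^\top)^{-1}$. So for almost
every (a.e.) level $a$ no $\lambda_j$ vanishes, and changing the
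signs of some constraints makes all $\lambda_j$ positive. A level
with all $\lambda_j>0$ will be called \emph{admissible}; only such
levels are considered in the theorems. The feasible sets are the
windows
$$
\Pi(\epsilon)\triangleq\{p:\ a_j\le(Up)_j\le a_j+\epsilon,\ j\le J\},
\quad 0<\epsilon\le\infty .
$$
On each of them $I$ is minimized at the same point $\hat p$.

A sequence is regularly varying of index $\gamma$ if it equals
$n^\gamma\ell(n)$ with $\ell$ slowly varying; $n^\gamma(\log n)^b$ is
an example. Null sets are Lebesgue null and may depend on the
sequences in a statement. The norm $|\cdot|$ is Euclidean. Constants
$C$ may change from line to line and are locally uniform in
admissible $(U,a)$. The sample size $n$ is always large.

\section{The Approximation Function}

Let $P$ be the orthogonal projection of $\R^d$ on $\ker U$. Define
$$
\phi(T)\triangleq\min\{|P\xi|:\ \xi\in\Z^d,\ 0<|\xi|\le T\},
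$$
with $\phi(T)=\infty$ for $T<1$. This nonincreasing function measures
how close the row space of $U$ comes to integer vectors. Each $\xi$
can be written as $P\xi+U^\top k$ with $|k|\le C_1|\xi|$, where $C_1$
depends only on $U$. Then
\begin{equation}\label{split}
\xi\cdot x=P\xi\cdot x+k\cdot Ux .
\end{equation}
A type will be represented by
$x\triangleq n(\nu^n-\hat p)\in\Z^d-n\hat p$. It lies in
$\Pi(\epsilon)$ if and only if (iff) $Ux\in[0,n\epsilon]^J$. Put
$$
F_n(x)\triangleq|Ux|+|x|^2/n .
$$
Five properties will be used.

1) Weights. $\pi(\nu^n)\propto e^{-W_n(x)}$, where, uniformly over
types,
\begin{gather}
\frac{|x|^2}{Cn}-\frac Cn\le W_n(x)-\lambda\cdot Ux
\le C\,\frac{|x|^2+1}{n},\label{w1}\\
W_n(x)=\lambda\cdot Ux+\frac{x^\top Sx}{2n}
+O\Big(\frac{|x|^3}{n^2}+\frac{1+|x|}{n}\Big).\label{w2}
\end{gather}
In particular, $F_n/C-C/n\le W_n\le CF_n+C/n$ when $Ux\ge0$.

2) Covering. There is $C_0\ge1$, depending only on $U$, such that if
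$0<C_0h\le R$ and $R\,\phi(C_0/h)\ge C_0$, then every translate of
$\Z^d$ has a point $y$ with $|y|\le R$ and $Uy\in[h/3,2h/3]^J$.

3) Gaps. Let $\xi_l\in\Z^d\setminus\{0\}$ with $P\xi_l\to0$, and let
$N_l\to\infty$ be integers. For a.e.\ $a$ there are infinitely many
$l$ such that, for some $n\in[N_l,2N_l]$, every $x\in\Z^d-n\hat p$
satisfies
\begin{equation}\label{gap}
|P\xi_l|\,|x|+C_1|\xi_l|\,|Ux|\ge1/4 .
\end{equation}

4) Scaling. Let $R_n,T_n$ be regularly varying with positive indices.
The validity of $R_n\phi(T_n)\to\infty$ is unaffected when $T_n$ is
replaced by any $T_n'\asymp T_n$.

5) Size. For every $U$, $\phi(T)=O(T^{-J/r})$. For $R_n,T_n$ as in
Property 4 and a.e.\ $U$,
$$
R_n\phi(T_n)\to\infty\quad\text{iff}\quad
\sum_n\frac{T_n^J}{nR_n^r}<\infty .
$$

\begin{IEEEproof}
1) By the Euler--Maclaurin formula, the logarithm of the $i$-th
numerator in (\ref{pe}) equals
$$
n_i\log\frac n\beta+n\int_0^{\nu_i^n}\!\log(q_i+\beta cs)\,ds
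+f_{i,n}(\nu^n_i)+O(1/n),
$$
with $f_{i,n}$ uniformly bounded and Lipschitz on $[0,1]$. Together
with Stirling's formula for $n_i!$, this allows us to take
$W_n=n(I(\nu^n)-I(\hat p))+\rho_n$, where $\rho_n=O((1+|x|)/n)$ for
$\nu^n$ in a fixed neighborhood of $\hat p$, and $\rho_n=O(\log n)$
elsewhere. Taylor's formula gives (\ref{w2}). Since $I$ is continuous
and strictly convex,
$I(p)-I(\hat p)-\lambda\cdot U(p-\hat p)\asymp|p-\hat p|^2$ on the
whole simplex. This gives (\ref{w1}), because
$|x|\le\sigma|x|^2+1/\sigma$ for every $\sigma>0$.

2) Khinchine's flatness theorem (see \cite{KL}) says that a convex
body meets every translate of $\Z^d$ if its width
$\max\xi\cdot x-\min\xi\cdot x$ exceeds a constant, depending only on
$d$, for all $\xi\in\Z^d\setminus\{0\}$. For large $C_0$, the region
prescribed for $y$ contains a translate of
$\{|Px|\le R/2,\ |Ux|\le h/6\}$. By (\ref{split}) and $h\le R$, the
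width of this body is
$$
R|P\xi|+h|k|/3\ge\max(R|P\xi|,h|\xi|)/C\ge C_0/C,
$$
with $C$ independent of $C_0$.

3) Fix a compact cube of admissible levels, and drop the index $l$.
By (\ref{split}),
$\theta(a)\triangleq\xi\cdot\hat p(a)=k\cdot a+P\xi\cdot\hat p(a)$.
Let $k_j$ be a coordinate of $k$ of largest modulus. For large $l$ we
have $|k_j|\ge1/C$, and $\partial\theta/\partial a_j$ lies between
$k_j/2$ and $2k_j$. So the levels at which $\theta$ is within $1/N$
of an integer have measure $O(1/N)$. By Fatou's lemma, a.e.\ $a$
avoids infinitely many of these sets. When it does, the points
$n\theta$, $N\le n\le2N$, go all the way around $\R/\Z$ in steps of
length at most $1/2$. One of them falls in $[1/4,3/4]$. For this $n$,
$\xi\cdot x\equiv-n\theta\pmod 1$ gives $|\xi\cdot x|\ge1/4$, and
(\ref{split}) gives (\ref{gap}).

4) For a large fixed integer $M$, eventually $T_n'\le T_{Mn}$ and
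$T_n\le T'_{Mn}$, while $R_{Mn}=O(R_n)$. Now use the monotonicity of
$\phi$.

5) The first claim is Minkowski's convex body theorem, applied to
$\{|P\xi|\le CT^{-J/r},\ |\xi-P\xi|\le T/2\}$. For the second, write
$U=G[\mathrm{Id}_J,Y]$ with $G$ invertible, and
$\xi=(\xi',\xi'')\in\Z^J\times\Z^r$. Then
$|P\xi|\asymp|\xi''-Y^\top\xi'|$, and $|\xi|\asymp|\xi'|$ when
$|P\xi|$ is small. By Property 4 and the smooth variation theorem
\cite{BGT}, we may suppose that $R,T$ are smooth increasing functions
with $T'(s)/T(s)\asymp1/s$. Put $\Psi\triangleq1/(R\circ T^{-1})$.
Then $R_n\phi(T_n)\to\infty$ iff, for each integer $L\ge1$, the
inequality
$$
\mathrm{dist}(Y^\top\xi',\Z^r)\le L\Psi(|\xi'|)
$$
has finitely many solutions $\xi'\in\Z^J$. By the
Khintchine--Groshev theorem \cite{Sp}, for decreasing $\Psi$ this is
the case for a.e.\ $Y$ if $\int^\infty v^{J-1}\Psi(v)^r\,dv<\infty$,
and for almost no $Y$ otherwise. Substitute $v=T(s)$.
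\end{IEEEproof}

\section{Threshold for Gibbs Conditioning}

We say that \emph{GCP holds} for $(\epsilon_n,t_n)$ if
$\Pi(\epsilon_n)$ contains an $n$-type for all large $n$, and the
total variation distance between $\hat p^{\otimes t_n}$ and the law
of $X_1,\dots,X_{t_n}$ given $\nu^n\in\Pi(\epsilon_n)$ tends to $0$.
By Lemma \ref{block} below, the case $t_n=2$ is equivalent to CoLT.

\begin{thm}[GCP threshold]\label{gcp}
Let $\epsilon_n>0$ and the integers $2\le t_n\le n$ be regularly
varying.

(a) Let $U$ be arbitrary and let $\epsilon_n$ have index less than
$-1$. For a.e.\ $a$, GCP holds iff $t_n=o(n)$ and
\begin{equation}\label{crit1}
\frac{n}{\sqrt{t_n}}\;\phi\Big(\frac1{n\epsilon_n}\Big)\to\infty .
\end{equation}
These conditions are sufficient at every admissible $a$, and they
also give GCP for all tolerances $\epsilon_n'\ge\epsilon_n$.

(b) Let $\epsilon_n$ have any index. For a.e.\ $U$ and a.e.\ $a$, GCP
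holds iff $t_n=o(n)$ and
\begin{equation}\label{ser1}
\sum_n\frac{t_n^{r/2}}{n^m\epsilon_n^J}<\infty .
\end{equation}
\end{thm}

\smallskip

Two lemmas are needed. In both, probabilities are conditional on
$\nu^n\in\Pi(\epsilon_n)$, and regular variation is not assumed.

\begin{lem}\label{conc}
Let $\sqrt n\le R_n=o(n)$ and $h_n=\min(n\epsilon_n,R_n^2/n)$. If
$R_n\phi(C_0/h_n)\ge C_0$, then $\Pi(\epsilon_n)$ eventually contains
types, and $F_n(x)/(R_n^2/n)$ is bounded in probability. The same is
true along subsequences.
\end{lem}

\begin{IEEEproof}
Put $H=R^2/n\ge1$, take $y\in\Z^d-n\hat p$ from Property 2, and let
$B=\{v:|v|\le R,\ |Uv|\le h/3\}$. Let $K\ge1$ be the number of
integer points $v$ in $B$. The $K$ points $y+v$ represent feasible
types, and $F_n\le CH$ at each of them.

For $s\ge1$, all feasible points with $F_n\le sH$ lie in $CsB$. This
set is covered by $Cs^d$ translates of $B/2$. Each translate has at
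most $K$ points of $\Z^d-n\hat p$, since their differences lie in
$B$. By Property 1, for integer $M\ge1$ the probability of $F_n>MH$
is at most
$$
C\sum_{s\ge M}(s+1)^d\,e^{-(s/C-C)H}.
$$
This tends to $0$ as $M\to\infty$, uniformly in $H\ge1$.
\end{IEEEproof}

\begin{lem}\label{block}
Let $2\le t_n\le n$, and let $\Pi(\epsilon_n)$ eventually contain
types. Then GCP holds iff $t_n=o(n)$ and
$\sqrt{t_n}\,|\nu^n-\hat p|\to0$ in probability.
\end{lem}

\begin{IEEEproof}
Given the type, the first $t$ draws are a sample without replacement.
By \cite{DF80} their law is within $2mt/n$ of $(\nu^n)^{\otimes t}$
in total variation. By Pinsker's inequality, the latter is within
$C\sqrt t\,|\nu^n-\hat p|$ of $\hat p^{\otimes t}$. This proves
sufficiency.

Suppose that GCP holds with $t=o(n)$. Fix a color $i$, put
$s=\lfloor t/2\rfloor$, and let $f_s(v)$ be the probability that a
binomial $(s,v)$ variable is at most $s\hat p_i$. Applying GCP to the
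counts of color $i$ in one, and in two, disjoint blocks of length $s$
gives
$$
\mathbb E f_s(\nu^n_i)^j-f_s(\hat p_i)^j\to0,\qquad j=1,2 .
$$
Hence $f_s(\nu_i^n)-f_s(\hat p_i)\to0$ in probability. Each $f_s$ is
strictly decreasing. Together with the central limit theorem, this
shows that
$\inf_{s\ge1}|f_s(\hat p_i\pm\sigma/\sqrt s)-f_s(\hat p_i)|>0$ for
each small $\sigma>0$. Thus $\sqrt s\,(\nu_i^n-\hat p_i)\to0$ in
probability.

Finally, suppose that GCP holds and $t/n\to\tau>0$ along a
subsequence. The case $t=2$, just treated, gives $\nu^n\to\hat p$.
Moreover $|Ux|$ is bounded in probability. This is trivial when
$n\epsilon_n\le2C_0$, and otherwise follows from Lemma \ref{conc}
with $R^2=2C_0n$, as $\phi(1/2)=\infty$. Consequently
$$
D\triangleq t^{-1/2}\sum_{l\le t}\big(u_1(X_l)-(U\nu^n)_1\big)
$$
differs from $t^{-1/2}\sum_{l\le t}(u_1(X_l)-a_1)$ by a term that
vanishes in probability. By GCP, $D$ converges in law to a centered
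normal variable of variance $v=\mathrm{Var}_{\hat p}\,u_1>0$. But the
variance formula for sampling without replacement gives
$\mathbb ED^2\to(1-\tau)v$. This contradicts Fatou's lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{gcp}]
(a) Put $\bar R_n=n/\sqrt{t_n}$. Suppose that $t_n=o(n)$ and
(\ref{crit1}) holds. By Property 4 we can choose
$\sqrt n\le R_n=o(\bar R_n)$ with
$R_n\phi(C_0/(n\epsilon_n))\ge C_0$. As $n\epsilon_n\le1\le R_n^2/n$,
Lemma \ref{conc} applies to $\epsilon_n$ and to every larger
tolerance. It gives $|x|/\bar R_n\to0$ in probability, and Lemma
\ref{block} gives GCP.

The condition $t_n=o(n)$ is necessary by Lemma \ref{block}. Suppose
that (\ref{crit1}) fails, and put $\sigma=1/(16C_1\sqrt J)$. By
Property 4, there is $L>0$ such that, for infinitely many $N$, some
integer vector $\xi\ne0$ has
$$
|\xi|\le\sigma/(N\epsilon_N),\qquad|P\xi|\le L/\bar R_N .
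$$
Apply Property 3 to these pairs $(\xi,N)$. For large $N$ and
$n\in[N,2N]$, regular variation gives $n\epsilon_n\le2N\epsilon_N$
and $\bar R_n\le C\bar R_N$. For feasible $x$ the second term of
(\ref{gap}) is then at most $1/8$, so $|x|\ge\bar R_n/(8CL)$. Thus,
for a.e.\ $a$ and infinitely many $n$, no feasible type has
$\sqrt{t_n}\,|\nu^n-\hat p|<1/(8CL)$. By Lemma \ref{block}, GCP
fails.

(b) If the index is less than $-1$, combine (a) with Property 5.
Otherwise $\epsilon_n\ge n^{-1-r/(4J)}$ eventually. Since $t_n\le n$,
the series (\ref{ser1}) converges for both of these tolerances. Apply
the last assertion of (a) to the smaller one, and use Lemma
\ref{block} for the necessity of $t_n=o(n)$.
\end{IEEEproof}

For generic constraints, CoLT therefore holds at
$\epsilon_n=n^{-d/J}(\log n)^b$ exactly when $b>1/J$. No choice of
moment functions improves the power of $n$. Indeed, part (a) and
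Property 5 show that for \emph{every} $U$ and a.e.\ $a$, GCP for
regularly varying sequences requires
\begin{equation}\label{univ}
t_n=o\big(\min\{n,\ (n^d\epsilon_n^J)^{2/r}\}\big).
\end{equation}

The criteria for CoLT are the same for two-sided windows
$|(Up-a)_j|\le\epsilon_n\to0$. By (\ref{w1}) and the polynomial
number of types, CoLT holds there iff there are feasible types
tending to $\hat p$. A two-sided window contains the one-sided one,
and the proof of the necessity of (\ref{crit1}) used only
$|Ux|\le\sqrt J\,n\epsilon_n$.

\section{Rate of the MaxProb/MaxEnt Convergence}

In this section the feasible set is the fixed polytope $\Pi(\infty)$.
Let $\hat\nu^n$ be any most probable type in it, and
$\hat x\triangleq n(\hat\nu^n-\hat p)$. By Property 1, every feasible
type $y$ satisfies
\begin{equation}\label{comp}
F_n(\hat x)\le CF_n(y)+C/n .
\end{equation}
Property 2 with $h=2C_0$, $R=2C_0^2$ provides a bounded $y$. Hence
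$|\hat\nu^n-\hat p|=O(n^{-1/2})$ for all $U$ and all admissible $a$.

\begin{thm}[MaxProb rate]\label{mp}
Let $\delta_n$ be regularly varying with index in $(-1,-1/2)$.

(a) Suppose that
\begin{equation}\label{nd}
\limsup_{T\to\infty}T^\kappa\phi(T)>0\quad\text{for some }\kappa>0 .
\end{equation}
For a.e.\ $a$, $|\hat\nu^n-\hat p|=o(\delta_n)$ iff
\begin{equation}\label{crit2}
n\delta_n\,\phi\Big(\frac1{n\delta_n^2}\Big)\to\infty .
\end{equation}

(b) For a.e.\ $U$ and a.e.\ $a$, $|\hat\nu^n-\hat p|=o(\delta_n)$ iff
$$
\sum_n\frac1{n^m\delta_n^{d+J}}<\infty .
$$
\end{thm}

\smallskip

\begin{IEEEproof}
(a) Property 2 with $h=R^2/n$, combined with (\ref{comp}), shows that
for $1\le R=o(n)$,
\begin{equation}\label{up}
R\,\phi(C_0n/R^2)\ge C_0\quad\Longrightarrow\quad|\hat x|\le CR .
\end{equation}
If (\ref{crit2}) holds, Property 4 allows $R=\sigma n\delta_n$ for
every $\sigma>0$. This proves sufficiency.

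For necessity, note that feasible types within $O(1/n)$ of $\hat p$
always exist. We have to show that they are beaten by a distant type.
The plan is to find a scale at which Property 2 forces $U\hat x$ to
be small, so that Property 3 forces $\hat x$ to be large.

Fix a compact cube of admissible levels. Put $H(n)=n\delta_n^2$. By
Property 4 and \cite{BGT}, we may suppose that $n^\gamma H(n)$ is
eventually decreasing, for some $\gamma>0$. If (\ref{crit2}) fails,
there are $L>0$ and arbitrarily large $n_0$ such that
\begin{equation}\label{bad}
T_0/\phi(T_0)^2\ge n_0/L^2,\qquad T_0\triangleq1/H(n_0).
\end{equation}
Here $\phi>0$ by (\ref{nd}). Constants are chosen in this order: a
large $M>1$; then $M'>\max(M^\kappa,M^{1/(2\gamma)})$; then a large
$\Lambda\ge L^2$.

There is a least $j\ge0$ such that $T\triangleq M^jT_0$ satisfies
\begin{equation}\label{flat}
\phi(MT)\ge\phi(T)/M',
\end{equation}
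for otherwise $v^\kappa\phi(v)\to0$ as $v\to\infty$, contrary to
(\ref{nd}). Put $\eta=\phi(T)$ and $N=\lceil\Lambda T/\eta^2\rceil$.
Minimality of $j$ gives $\eta\le\phi(T_0)/(M')^j$, so
$N\ge(M')^{2j}n_0$ by (\ref{bad}). For $n\in[N,2N]$ it follows that
$H(n)\le(M')^{-2j\gamma}H(n_0)\le1/T$, and therefore
\begin{equation}\label{target}
(n\delta_n)^2=nH(n)\le4\Lambda/\eta^2 .
\end{equation}

By (\ref{flat}), Property 2 applies with $h=C_0/(MT)$ and
$R=C_0M'/\eta$. As $R/N\to0$ when $n_0\to\infty$, the resulting point
represents a feasible type. Now (\ref{comp}) gives, for all
$n\in[N,2N]$,
$$
|U\hat x|\le\frac CT\Big(\frac1M+\frac{(M')^2}{\Lambda}\Big)
\le\frac1{8C_1T}.
$$
The last step fixes $M$ and $\Lambda$; the constant $C$ does not
depend on $M$, $M'$ or $\Lambda$.

Let $\xi$ attain the minimum in $\phi(T)$. As $n_0\to\infty$, we have
$T,N\to\infty$ and $|P\xi|=\eta\to0$. By Property 3, for a.e.\ $a$ in
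the cube there are infinitely many $n_0$ for which some $n\in[N,2N]$
has $\eta|\hat x|\ge1/8$. By (\ref{target}),
$|\hat\nu^n-\hat p|\ge\delta_n/(16\sqrt\Lambda)$ for these $n$.
Countably many cubes cover the admissible levels.

(b) By Property 5, a.e.\ $U$ satisfies (\ref{nd}). The same Property,
with $R_n=n\delta_n$ and $T_n=1/H(n)$, turns (\ref{crit2}) into the
series test.
\end{IEEEproof}

Thus, generically, the error is $o(n^{-d/(d+J)}(\log n)^b)$ exactly
when $b>1/(d+J)$.

\section{Further Results}

\subsection{All Exponents for a Single Constraint}

Define
$\omega\triangleq\limsup_{T\to\infty}\log(1/\phi(T))/\log T$. By
Property 5, $\omega\ge J/r$, with equality for a.e.\ $U$.

\begin{cor}\label{spec}
Let $J=1$. If $U$ is proportional to an integer vector, the most
probable type in $\Pi(\infty)$ satisfies
$|\hat\nu^n-\hat p|=O(1/n)$. Otherwise, for a.e.\ $a$,
$$
\liminf_{n\to\infty}\frac{-\log|\hat\nu^n-\hat p|}{\log n}
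=\frac{1+\omega}{1+2\omega}\in\Big[\frac12,\,1-\frac1m\Big],
$$
where $\omega=\infty$ gives $1/2$. Every value in this interval
occurs.
\end{cor}

\begin{IEEEproof}
In the first case we may take $U$ to be a primitive integer vector.
The least nonnegative value of $Ux$ on $\Z^d-n\hat p$ is less than
$1$. It is attained at a bounded $y$, since $\Z^d\cap\ker U$ spans
$\ker U$. Then $U\hat x\ge Uy$ and (\ref{w1}) give $|\hat x|=O(1)$.

In the second case $\phi$ is positive and tends to $0$, so it has
infinitely many jumps. At a jump $T>1$, let $\xi$ and $\zeta$ attain
$\phi(T-)$ and $\phi(T)$. They are not parallel, and the row space of
$U$ is a line. Hence $1\le|\xi\wedge\zeta|\le2T\phi(T-)$, and
(\ref{nd}) holds with $\kappa=1$. For $\delta_n=n^{-\rho}$, condition
(\ref{crit2}) holds if $(1-\rho)/(2\rho-1)>\omega$ and fails under
the opposite strict inequality. Apply Theorem \ref{mp} with rational
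$\rho\in(1/2,1)$, and recall the bound $O(n^{-1/2})$.

Finally, $\omega$ is the exponent of simultaneous rational
approximation to $Y\in\R^{m-2}$. By Jarn\'{\i}k's theorem \cite{Ja},
it takes every value in $[1/(m-2),\infty]$.
\end{IEEEproof}

\subsection{Limit Law and Concentration on One Type}

The lower bounds above concern infinitely many $n$. For random
constraints, the error at each large $n$ can be described. Write
$U=G[\mathrm{Id}_J,Y]$ as before, and for $z\in\R^r$ put
$$
Vz\triangleq(-Yz,z)\in\ker U,\qquad
Q(z)\triangleq\tfrac12(Vz)^\top S\,Vz .
$$
Given $(U,a)$, let $\mathcal L\subset\R^J\times\R^r$ be a
Haar-distributed lattice of covolume $|\det G|$, translated by a
uniform point of its fundamental cell. Its points are written
$(w,z)$.

\begin{thm}[MaxProb limit law]\label{law}
Let $(U,a)$ have a density on the set of admissible pairs. It is
fixed before the urn is sampled.

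(a) For the feasible set $\Pi(\infty)$, the vector
$n^{d/(d+J)}(\hat\nu^n-\hat p)$ converges in law to $Vz^*$, where
$(w^*,z^*)$ minimizes $\lambda\cdot w+Q(z)$ over
$\mathcal L\cap\{w\ge0\}$.

(b) Let $n^{d/J}\epsilon_n\to\infty$ and
$n^{(d+J)/(2J)}\epsilon_n\to0$. With probability tending to $1$,
$\Pi(\epsilon_n)$ contains types. For the most probable one,
$(n^d\epsilon_n^J)^{1/r}(\hat\nu^n-\hat p)$ converges in law to
$Vz^*$, where $(w^*,z^*)$ minimizes $Q(z)$ over
$\mathcal L\cap\{w\in[0,1]^J\}$. Moreover,
\begin{equation}\label{one}
\pi(\nu^n=\hat\nu^n\,|\,\nu^n\in\Pi(\epsilon_n))\to1
\quad\text{in probability}.
\end{equation}

In both cases the minimizer is almost surely unique, and $z^*\ne0$.
\end{thm}

\smallskip

\begin{IEEEproof}
Take $R=n^{J/(d+J)}$, $h=R^2/n$ in (a), and $h=n\epsilon_n$,
$R=h^{-J/r}$ in (b). In both cases $h^JR^r=1$, $R\to\infty$ and
$R=o(n)$. Put $H=R^2/n$; in (b), $H\to\infty$. For
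$x=(x',x'')\in\R^J\times\R^r$ let
$$
g_nx\triangleq(Ux/h,\ x''/R),\qquad
\mathcal L_n\triangleq g_n(\Z^d-n\hat p).
$$
We first show that $(U,a,\mathcal L_n)$ converges in law to
$(U,a,\mathcal L)$.

Equidistribution of expanding horospheres \cite{KM} says that, if $Y$
has a density, the lattice
$\{((v'+Yv'')/h,\,v''/R):v\in\Z^d\}$ converges in law to a
Haar-distributed unimodular lattice. The same applies after
conditioning on any non-null event determined by $(U,a)$. So the
limit is independent of $(U,a)$, and $g_n\Z^d$ has the required joint
limit.

Choose a basis of $g_n\Z^d$ by a fixed measurable, almost everywhere
continuous rule. A fixed nonzero integer combination of the
coordinates of $ng_n\hat p$ in this basis equals $n\,\xi\cdot\hat p$.
Here $\xi=g_n^\top b\in\Z^d\setminus\{0\}$, and $b$ is a vector of
the dual lattice that does not depend on $a$ and is bounded in
probability. Hence $|P\xi|\le|b|/R\to0$ in probability. Let $f(U,a)$
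be smooth with compact support in the admissible set. When $|P\xi|$
is small, the derivative bound in the proof of Property 3 and an
integration by parts give
$$
\int f(U,a)\,e^{2\pi\mathrm i\,n\xi\cdot\hat p(a)}\,da=O(1/n).
$$
Such $f$ are dense in $L^1$. By Weyl's criterion, the translation is
asymptotically uniform on the fundamental cell, with coordinates
independent of $(U,a,g_n\Z^d)$. This proves the convergence. By
Skorokhod's representation we may treat it as almost sure.

By Siegel's mean value formula \cite{Si}, a Haar-distributed lattice
and its dual almost surely have no nonzero vector in a given proper
subspace. In particular no nonzero dual vector has $z$-component $0$.
So the lattice width of $[1/3,2/3]^J\times\{|z|\le s\}$ tends to
infinity with $s$, and by the flatness theorem both feasible regions
contain points of $\mathcal L$. As the translation is uniform,
$\mathcal L$ has no point on their boundaries or on $\{z=0\}$. A
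nonzero difference $v$ of points of $\mathcal L$ has nonzero
$z$-component. Equality of the objective at $\zeta$ and $\zeta+v$
therefore confines $\zeta$ to a hyperplane, so ties have probability
$0$. The objectives have compact level sets in the feasible regions.
Thus the minimum is attained at one point, and all other values
exceed it by at least some random $\Delta>0$.

The point $(w,z)$ corresponds to $x=RVz+h(G^{-1}w,0)$. By (\ref{w2}),
$W_n/H$ converges to the objective locally uniformly in $(w,z)$. By
(\ref{w1}), its feasible level sets are bounded uniformly in $n$.
Hence the minimizers converge, and $\hat x/R\to Vz^*$. This gives
both limit laws.

In (b), eventually $W_n(x)-W_n(\hat x)\ge H\Delta/2$ for all feasible
$x\ne\hat x$. The sum of $e^{-(W_n(x)-W_n(\hat x))/H}$ over these $x$
stays bounded, because $W_n/H\ge|z|^2/C-1$ and the points of
$\mathcal L_n$ are uniformly separated. So their total probability,
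relative to that of $\hat x$, is $O(e^{-(H-1)\Delta/2})$. This proves
(\ref{one}).
\end{IEEEproof}

\section{Applications and implications}

\subsection{Particular constraints}

\begin{ex}
The four colors in the example of \cite{GN} carry the values
$1,2,3,4$. For an active inequality constraint on the mean, the
MaxProb error is $O(1/n)$ by Corollary \ref{spec}. Replace the values
by $1,\sqrt[3]2,\sqrt[3]4,0$. The pair $(\sqrt[3]2,\sqrt[3]4)$ is
badly approximable \cite{Sch}; that is, $\phi(T)\asymp T^{-1/2}$. By
(\ref{up}) and Theorem \ref{mp}, for a.e.\ $a$ the error is now
$O(n^{-3/4})$ and not $o(n^{-3/4})$. For sequences as in Theorem
\ref{gcp} and a.e.\ $a$, GCP holds iff
$t_n=o(\min\{n,n^3\epsilon_n\})$. So the bound (\ref{univ}) is
attained.
\end{ex}

\begin{ex}
Power moments $u_j(i)=s_i^j$, with $s_m=0$, give a null set of
matrices when $J\ge2$. Nevertheless $\omega=J/r$ for a.e.\
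$(s_1,\dots,s_d)$. By \cite[Thm.~2.1]{KMW}, this holds for an
analytic family whenever $1$ and the minors of $Y$ are linearly
independent functions. Up to signs and the common factor $\det G$,
these functions are the $J\times J$ minors of $U$. They are
independent, because each monomial of a minor contains exactly the
variables of its columns. By parts (a) of Theorems \ref{gcp} and
\ref{mp}, the critical exponents $d/J$ and $d/(d+J)$ persist for
a.e.\ support.
\end{ex}

\begin{ex}\label{liou}
No tolerance $\epsilon_n=o(1/n)$ suffices for all constraints, even
among those whose conditioning event is never empty. Give three
colors the values $-1,\vartheta,0$, and condition on
$|\vartheta n_2-n_1|\le n\epsilon_n$. The type $(0,0,1)$ is always
feasible. For a convergent $l/k$ of $\vartheta$, put
$\eta=|k\vartheta-l|$ and $n=\lfloor1/(2\eta)\rfloor$. Choose the
partial quotients of $\vartheta>0$ successively so large that
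$kn\epsilon_n\to0$ along these $n$. For a feasible type, the integer
$ln_2-kn_1$ has modulus at most $kn\epsilon_n+1/2$, so eventually it
is $0$. Then $\eta n_2\le kn\epsilon_n$, whence $n_1,n_2=o(n)$. Along
this subsequence the conditional law of $X_1$ tends to a point mass,
although $\hat p$ is positive.
\end{ex}

\subsection{MaxProb or MaxEnt}

In \cite{GN} the two methods are asymptotically equivalent, and CoLT
is read informally as saying that only the most probable type
survives conditioning. In the setting of Theorem \ref{law}(b) this
reading is literally true, by (\ref{one}), and it separates the
methods. Take $t_n=o(n)$ with
$t_n/(n^d\epsilon_n^J)^{2/r}\to\infty$; such $t_n$ exist throughout
that range. By (\ref{one}) and \cite{DF80}, the conditional law of
the first $t_n$ draws is at vanishing total variation distance from
$(\hat\nu^n)^{\otimes t_n}$. Since
$\sqrt{t_n}\,|\hat\nu^n-\hat p|\to\infty$, Chebyshev's inequality for
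the color counts shows that it is asymptotically singular to
$\hat p^{\otimes t_n}$. Both statements hold in probability over
$(U,a)$.

\section{Summary}

On a fixed alphabet, the scope of CoLT and GCP under moment
constraints is set by the arithmetic of the moment functions. The
criteria do not involve the urn parameters $c$, $\beta$, $q$. For
generic constraints the critical tolerance is $n^{-d/J}$, the
critical block length is $\min\{n,(n^d\epsilon_n^J)^{2/r}\}$, and the
MaxProb error under inequality constraints is $n^{-d/(d+J)}$. The
slowly varying corrections are decided by series tests. The lower
bounds hold for almost every level; exceptional levels are not
classified here, nor are the MaxProb rates of systems with $J\ge2$
that violate (\ref{nd}).

\section{Notes on literature}

Convergence of MaxProb to MaxEnt, without a rate, is treated in
\cite{GG,Gr,GN}. For {\it iid} sampling, GCP under convex constraints
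is due to Csisz\'ar \cite{Cs}. Growing blocks, and the barrier
$t=o(n)$ that reappears in Lemma \ref{block}, are studied in
\cite{DF88,DZ}.

The closest work on shrinking windows is that of Cattiaux and Gozlan
\cite{CG}. On general alphabets they obtain GCP with tolerance of
order $n^{-1/2}$, and of order $1/n$ for one constraint. They ask for
examples of optimality in which the conditioning event is not null.
Example \ref{liou} gives one for every $\epsilon_n=o(1/n)$, though
not for a small constant times $1/n$. Explicit concentration bounds
with tolerances are in \cite{OG}. Tasaki \cite{Ta} suggests that
energy shells can shrink with the size of the system as long as they
contain enough states.

Diophantine conditions enter local limit theorems in \cite{Br}.
Dolgopyat and Fernando \cite{DoF} found the order at which Edgeworth
expansions break down for {\it iid} sums with generic atoms, and
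described the error by random lattices. That order corresponds to
windows of width about $n^{-m/2}$, the upper end of the range in
Theorem \ref{law}(b) for $J=1$. Theorem \ref{gcp} follows CoLT down
to about $n^{-(m-1)}$.

Properties 2 and 3 adapt the classical transference between
homogeneous and inhomogeneous approximation; see \cite{BL}. The
series tests are related to the inhomogeneous Dirichlet theorem of
Kleinbock and Wadleigh \cite{KW}, in which the shift does not move
with $n$. The passage to random affine lattices in Theorem \ref{law}
follows the method of \cite{Ma,MS}.

\end{document}
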